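\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Solution uniqueness in over-parameterized two-layer networks\\ with nonnegative output weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does an over-parameterized network need regularization, implicit or explicit, to recover the network that generated its data? For the quadratic activation with nonnegative output weights it does not: this is positive semi-definite matrix sensing, where $O(rn)$ measurements can leave a single feasible point. We prove the same for every analytic non-polynomial activation with a generic fixed bias. We construct one training set on which every teacher with $r$ neurons in a given ball of $\R^n$ is the only interpolant, among nonnegative networks of any width with neurons in that ball. No separation between neurons is assumed. The set has the optimal size $O(rn)$ when $r$ is at most polynomial in $n$, and is optimal up to logarithmic factors otherwise. For plain Gaussian inputs, fixed $r$, and a ball of small constant radius, we also show that $O(n)$ samples make the test error of every such network at most a constant multiple of its training error.
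\end{abstract}

\section{Introduction}

A model with more parameters than data usually fits the data in many ways. When training nevertheless finds the right fit, the credit goes to the \emph{implicit regularization} of the algorithm. The standard example is gradient descent on $UU^\top$, with $U\in\R^{n\times n}$, which recovers a rank-$r$ matrix from few linear measurements \cite{gunasekar,li}.

Geyer, Kyrillidis and Kalev \cite{geyer} put forward another explanation. The matrix $UU^\top$ is positive semi-definite (PSD), and for suitable sensing maps only one PSD matrix agrees with $O(rn)$ measurements. The algorithm then has nothing to choose. Their motivation is to understand nonlinear models, and they ask how far this phenomenon extends.

Since $\ip{xx^\top}{UU^\top}=\sum_l\ip{u_l}{x}^2$, matrix sensing with rank-one measurements is the case $\sigma(s)=s^2$ of the two-layer network
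\[
f(x)=\sum_l a_l\,\sigma(\ip{w_l}{x}),\qquad a_l\ge 0 .
\]
That case is special, because a network of any width is described by $n(n+1)/2$ numbers. For a non-polynomial $\sigma$, the networks of unrestricted width form an infinite-dimensional cone.

We show that uniqueness survives, at the same order of sample size. \emph{For $r$ at most polynomial in $n$, there are $O(rn)$ inputs on which every nonnegative network with $r$ bounded neurons is the only nonnegative interpolant with bounded neurons, whatever the width} (Theorem~\ref{thm:main}). At least $r(n+1)$ inputs are needed even when the width is known. The training set consists of Gaussian points, together with $O(n)$ random directions that are each shown at $2r$ scales.

The main step concerns generic projections of finite sets (Theorem~\ref{thm:proj}). It shows that the rescaled inputs confine every student neuron to a list of $rn$ candidates. In Section~\ref{sec:gauss} we drop the rescaled inputs and allow noise, at the price of constants that depend on $r$.

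\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[k]=\{1,\dots,k\}$. The closed ball of radius $R$ in $\R^n$ is $B_R$. The divided difference $\varphi[z_1,\dots,z_{a+1}]$, with repeated nodes allowed, equals $\varphi^{(a)}(\xi)/a!$ for some $\xi$ in the convex hull of the nodes. Newton's formula reads
\begin{equation}\label{eq:newton}
\varphi(s)=\sum_{a=0}^{k-1}\varphi[z_1,\dots,z_{a+1}]\prod_{l\le a}(s-z_l)+\varphi[z_1,\dots,z_k,s]\prod_{l\le k}(s-z_l).
\end{equation}

\subsection{Related work}

\textbf{Positivity in place of regularization.}
Uniqueness from positivity is known for sparse vectors \cite{bruckstein} and for low-rank matrices \cite{demanet,kalev,kabanava,geyer}. For networks with nonnegative output weights, \cite{emschwiller,gamarnik} show that interpolation controls the norm of the output layer. This yields generalization bounds that do not depend on the width, but not exact recovery.

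\textbf{Identifiability at bounded width.}
Generic inputs, about twice as many as the parameters, identify an analytic model \cite{sontag,amir}. Here the parameters of the student must be counted, so the bound grows with its width. Our Lemma~\ref{lem:witness} is an instance of this argument.

\textbf{Moments and projections.}
On the line, $2r+1$ functions forming a Chebyshev system determine an $r$-atomic measure among all nonnegative measures \cite{karlin,decastro}. In dimension $n$, sampling on a grid works with exponentially many samples in $n$ \cite{kurmanbek}. Another route is to recover one-dimensional projections, at a cost of $2r$ samples each. For a measure fixed in advance, $n+1$ random projections suffice \cite{tanguy}. A guarantee for all measures at once, which is what restricted isometry provides for matrices, is harder. The arguments of \cite{heppes,kalai} use order $rn$ projections, hence $O(r^2n)$ samples. The least number of projections is studied in \cite{matousek,dym,lester}. It is at least of order $n\log r$ \cite{dym}, so this route cannot go below $rn\log r$ samples. We pass this barrier by asking the projections only for a short list.

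\textbf{List recovery and random matrices.}
In the language of coding theory, Theorem~\ref{thm:proj} is a list recovery bound for a generic linear code. Brakensiek, Chen, Dhar and Zhang \cite{bcdz} obtain such bounds from entropic Brascamp--Lieb inequalities, and we take from them the idea of proving an entropy inequality. To our knowledge, the existing bounds of this kind for random linear codes concern lists that are short compared with the block length. We need lists that are longer than it. For this we use a moment comparison of the type introduced by Haagerup and Thorbj{\o}rnsen \cite{ht} and Buchholz \cite{buchholz}.

\section{Nonnegativity along a ray: the scalar analog}\label{sec:ray}

We begin with the one-dimensional mechanism, which is classical \cite{karlin}.

\begin{definition}
An activation $\sigma:\R\to\R$ is \emph{admissible} if it is real-analytic and $\sigma^{(a)}(0)\ne0$ for all $a\ge0$.
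\end{definition}

If $\tilde\sigma$ is real-analytic and not a polynomial, each of its derivatives has countably many zeros. Hence $\tilde\sigma(\cdot+b)$ is admissible for all biases $b$ outside a countable set. This covers softplus, sigmoid, $\tanh$, GELU and cosine. The exponential is admissible as it stands.

\begin{lemma}\label{lem:ray}
Let $\sigma$ be admissible, $r\ge1$ and $R>0$. There is $\tau=\tau(\sigma,r,R)>0$ with the following property. For all $s_1,\dots,s_r\in[-R,R]$, some linear combination $h$ of the functions $s\mapsto\sigma(a\tau s)$, $a=0,\dots,2r$, is nonnegative on $[-R,R]$ and vanishes there exactly at $s_1,\dots,s_r$.
\end{lemma}

\textit{Proof.}
For $0\le a\le 2r$, the span contains the normalized finite difference
\[
\varphi_a(s)=\frac{\sum_{l=0}^a(-1)^{a-l}\binom al\sigma(l\tau s)}{\tau^a\sigma^{(a)}(0)}
=\frac{s^a}{\sigma^{(a)}(0)}\int_{[0,1]^a}\sigma^{(a)}\big(\tau s(\theta_1+\dots+\theta_a)\big)\,d\theta .
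\]
As $\tau\to0$, we have $\varphi_a\to s^a$ in $C^{2r}[-R,R]$. Let $z_1,\dots,z_{2r}$ list each $s_i$ twice. We look for $h=\varphi_{2r}+\sum_{a<2r}c_a\varphi_a$ with $h[z_1,\dots,z_l]=0$ for all $l\in[2r]$.

For the monomials $s^a$, the matrix of this linear system is triangular, with unit diagonal and bounded entries. The matrix for the $\varphi_a$ converges to it, uniformly in the nodes. So for small $\tau$ a solution $c$ exists, and it is bounded uniformly in $\tau$ and the nodes. Therefore $h^{(2r)}/(2r)!\to1$ uniformly. For small $\tau$, \eqref{eq:newton} now gives $h(s)=h[z_1,\dots,z_{2r},s]\prod_i(s-s_i)^2$, with a positive first factor. \qed

For $\sigma=\exp$, the function $h(s)=\prod_i(e^{\tau s}-e^{\tau s_i})^2$ works on all of $\R$, for any $\tau>0$.

\section{The sensing problem for nonnegative networks}\label{sec:main}

We describe a network by a finite nonnegative measure $\nu$ on $B_R$, and put
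\[
f_\nu(x)=\int\sigma(\ip wx)\,d\nu(w).
\]
Networks of finite width are the measures $\sum_l a_l\delta_{w_l}$. This description ignores the order of the neurons and the splitting of a neuron into copies, just as $UU^\top$ ignores rotations of $U$. A \emph{teacher} is a measure $\mu=\sum_{i=1}^r a_i\delta_{w_i}$ with $a_i\ge0$ and $w_i\in B_R$. Given a training set $\mathcal X\subset\R^n$, we study the problem
\begin{equation}\label{eq:feas}
\text{find}\quad\nu\ge0\ \text{on}\ B_R\quad\text{such that}\quad f_\nu(x)=f_\mu(x)\ \text{ for all }x\in\mathcal X .
\end{equation}

\textbf{When positivity is sufficient for unique recovery.}
Let $n\ge2$ and $r\ge 1$, and set
\begin{equation}\label{eq:params}
\beta=\big\lceil250\big(n+\log_2(rn+1)\big)\big\rceil,\qquad t=\big(\lfloor\log_n r\rfloor+2\big)\beta,\qquad q=2rn .
\end{equation}
Draw independent standard Gaussian vectors $g_1,\dots,g_t,x_1,\dots,x_q\in\R^n$. With $\tau$ from Lemma~\ref{lem:ray}, let
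\begin{equation}\label{eq:design}
\mathcal X=\big\{a\tau g_j/\|g_j\| : 0\le a\le2r,\ j\in[t]\big\}\cup\{x_1,\dots,x_q\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible and $R>0$. With probability one, simultaneously for all teachers $\mu$, the feasible set of \eqref{eq:feas} is $\{\mu\}$. The number of inputs is
\[
|\mathcal X|=2rt+2rn+1=O\Big(r\,(n+\log r)\Big(1+\frac{\log r}{\log n}\Big)\Big),
\]
with an absolute implied constant. If $r\le n^c$ for a fixed $c$, this is $O(rn)$. Conversely, every training set that distinguishes all teachers from one another has at least $r(n+1)$ points.
\end{theorem}

The proof needs a bound on random matrices, its consequence for projections, and a dimension count.

\textbf{Wishart sums with matrix coefficients.}
The sum of $\beta$ Gaussian matrices $h_jh_j^\top$ is well conditioned once $\beta$ is a large multiple of $n$. We need this when each term carries a matrix coefficient. It matters that the logarithm of the size of the coefficients is added to $n$; the matrix Chernoff bound would multiply the two.

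\begin{lemma}\label{lem:wishart}
Let $N\ge2$, and let $\beta\ge250(n+\log_2N)$ be an integer. Let $P_1,\dots,P_t$ be orthogonal projections on a Euclidean space $\mathcal H$ of dimension $1\le D\le N$, with $\sum_jP_j\succeq\beta I$. Then there are $h_1,\dots,h_t\in\R^n$ such that $\sum_jP_j\otimes h_jh_j^\top\succ0$.
\end{lemma}

\textit{Proof.}
We use the change of variables of \cite{geyer}. Put $B=\sum_jP_j$ and $A_j=\beta B^{-1/2}P_jB^{-1/2}$. Then $0\preceq A_j\preceq I$ and $\sum_jA_j=\beta I$, so $\sum_jA_j^2\preceq\beta I$. Take independent standard Gaussian vectors $h_j$, and set
\[
Y_j=h_jh_j^\top-I,\qquad M=\sum_jA_j\otimes Y_j .
\]
Since $\sum_jA_j\otimes h_jh_j^\top=\beta I+M$, it suffices to show that $\|M\|<\beta$ with positive probability. Let $p$ be the least even integer with $p\ge\log_2(Nn)$.

\emph{Step 1: Wick's formula.} Each entry of $Y_j$ is a centered product of two Gaussian variables. Hence
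\begin{equation}\label{eq:wick}
\E\,\Tr(Y_{j_1}\cdots Y_{j_p})=\sum_\gamma n^{c(\gamma)}\,\mathbf 1\big[s\mapsto j_s\text{ is constant on each block of }\pi(\gamma)\big].
\end{equation}
Here $\gamma$ runs over the pairings of the $2p$ Gaussian factors that never pair the two factors at one position. The partition $\pi(\gamma)$ of $[p]$ consists of the components connected by $\gamma$, and $c(\gamma)$ counts the coordinate indices left free. In particular, $\pi(\gamma)$ has no singleton.

\emph{Step 2: the coefficients.} For a partition $\pi$ of $[p]$ without singletons, let $A_\pi=\sum A_{j_1}\cdots A_{j_p}$, summed over the sequences that are constant on each block. We claim that $\|A_\pi\|\le\beta^{|\pi|}$, where $|\pi|$ is the number of blocks. Tensor $\mathcal H$ with one copy of $\R^t$ for each block. For $s\in[p]$, let $K_s$ be
\[
\sum_jA_j\otimes e_1e_j^\top,\qquad\sum_jA_j\otimes e_je_j^\top,\qquad\text{or}\qquad\sum_jA_j\otimes e_je_1^\top,
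\]
according as $s$ is the first, an intermediate, or the last element of its block. The second factor acts on the copy that belongs to that block. These three operators have norms at most $\sqrt\beta$, $1$ and $\sqrt\beta$. Moreover $K_1\cdots K_p=A_\pi\otimes(e_1e_1^\top)^{\otimes|\pi|}$, which proves the claim. Using \eqref{eq:wick} twice, we obtain
\begin{equation}\label{eq:compare}
\E\,\Tr M^p=\sum_\gamma n^{c(\gamma)}\Tr A_{\pi(\gamma)}\le D\sum_\gamma n^{c(\gamma)}\beta^{|\pi(\gamma)|}=D\,\E\,\Tr\Big(\sum_{j=1}^\beta Y_j\Big)^p .
\end{equation}

\emph{Step 3: scalar coefficients.} We have $\sum_{j\le\beta}Y_j=G^\top G-\beta I$ for a $\beta\times n$ standard Gaussian matrix $G$. Let $\Delta$ be the largest distance from a singular value of $G$ to $\sqrt\beta$, so that $\|G^\top G-\beta I\|\le2\sqrt\beta\Delta+\Delta^2$. By \cite[Theorem II.13]{davidson}, $\mathbb P(\Delta>\sqrt n+s)\le2e^{-s^2/2}$ for all $s\ge 0$. Thus $\E(\Delta-\sqrt n)_+^{2p}\le2^{p+1}p!\le(2p)^p$, and
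\[
(\E\Delta^{2p})^{1/p}\le\big(\sqrt n+\sqrt{2p}\big)^2\le2n+4p\le10n+4\log_2N\le\beta/25 .
\]
Since $(Dn)^{1/p}\le2$, \eqref{eq:compare} gives $(\E\|M\|^p)^{1/p}\le2\big(\tfrac25+\tfrac1{25}\big)\beta<\beta$. \qed

\textbf{Generic projections of finite sets.}
For $T\subset\R^n$, write $\ip gT=\{\ip gw:w\in T\}$. The set $T$ in the next theorem may depend on the directions.

\begin{theorem}\label{thm:proj}
Let $N\ge2$, and let $t>\beta\ge250(n+\log_2N)$ be integers. For almost every $(g_1,\dots,g_t)$, every nonempty $T\subset\R^n$ with $|T|\le N$ satisfies
\[
\prod_{j=1}^t|\ip{g_j}T|\ \ge\ |T|^{\,t-\beta}.
\]
\end{theorem}

\textit{Proof.}
Given $\ell\le N$ and partitions $\Pi_1,\dots,\Pi_t$ of $[\ell]$, consider the following linear system in $\psi_1,\dots,\psi_\ell\in\R^n$:
\begin{equation}\label{eq:system}
\ip{g_j}{\psi_a-\psi_b}=0\quad\text{whenever $a$ and $b$ lie in one block of $\Pi_j$},\qquad j\in[t].
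\end{equation}
There are finitely many such systems. Outside the zero set of a nonzero polynomial in $g=(g_1,\dots,g_t)$, each of them has the largest rank that it attains for any $g$. Fix such a $g$.

For a probability distribution $\lambda$ on $T$, let $\lambda_j$ be its image under $w\mapsto\ip{g_j}w$. With $H$ the Shannon entropy in nats, put
\[
\Phi(\lambda)=(t-\beta)H(\lambda)-\sum_jH(\lambda_j).
\]
We show that $\Phi\le0$. The theorem then follows by taking $\lambda$ uniform, since $H(\lambda_j)\le\log|\ip{g_j}T|$.

Suppose that the maximum of $\Phi$ is positive, and let $\lambda$ attain it. Its support $T'$ has at least two points, because $\Phi$ vanishes at point masses. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\lambda)$. Let $E_j$ be the conditional expectation given $\ip{g_j}w$, which is an orthogonal projection on $\mathcal H$. For $\varphi\in\mathcal H$ and small $|\varepsilon|$, the measure $(1+\varepsilon\varphi)\lambda$ is a probability distribution, and its $j$-th image is $(1+\varepsilon E_j\varphi)\lambda_j$. By maximality,
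\[
0\ \ge\ \frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}\Phi\big((1+\varepsilon\varphi)\lambda\big)=-(t-\beta)\|\varphi\|_{\mathcal H}^2+\sum_j\|E_j\varphi\|_{\mathcal H}^2 .
\]
So the projections $P_j=I-E_j$ satisfy $\sum_jP_j\succeq\beta I$. Let $h_1,\dots,h_t$ be given by Lemma~\ref{lem:wishart}.

An element of $\mathcal H\otimes\R^n$ is a mean-zero map $\psi:T'\to\R^n$. The lemma says that $\sum_j\|P_j\ip{h_j}\psi\|_{\mathcal H}^2>0$ unless $\psi=0$. Let $\Pi_j$ be the partition of $T'$ by the value of $\ip{g_j}w$. Then $P_j$ annihilates the functions that are constant on the blocks of $\Pi_j$. Hence the system \eqref{eq:system} for these partitions, with $h$ in place of $g$, has only constant solutions.

The rank at $g$ is at least the rank at $h$, so the system at $g$ also has only constant solutions. But $\psi(w)=w$ solves it and is not constant. This is a contradiction. \qed

\textbf{Separating the candidates.}
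Suppose that $g_1,\dots,g_n$ form a basis. For $U=(w_1,\dots,w_r)\in\R^{n\times r}$ and a map $\kappa:[n]\to[r]$, let $w_\kappa(U)$ be the solution $w$ of
\[
\ip{g_j}w=\ip{g_j}{w_{\kappa(j)}},\qquad j\in[n].
\]
It is linear in $U$. So however many of these points we take, their positions depend on only $rn$ parameters.

\begin{lemma}\label{lem:witness}
Let $\sigma$ be admissible and $q=2rn$. For almost every $(x_1,\dots,x_q)$ the following holds. For every $U$, and every set $T$ of at most $rn$ points of the form $w_\kappa(U)$, the vectors $\big(\sigma(\ip w{x_i})\big)_{i\in[q]}$, $w\in T$, are linearly independent.
\end{lemma}

\textit{Proof.}
Fix one of the finitely many lists $\kappa_1,\dots,\kappa_\ell$ with $\ell\le rn$. Let $\Omega$ be the set of pairs $\theta=(U,c)$ such that the points $w_{\kappa_a}(U)$ are distinct and $c\in\R^\ell$ is a unit vector. It is a manifold of dimension less than $q$. Put
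\[
F(\theta,x)=\sum_{a=1}^\ell c_a\,\sigma(\ip{w_{\kappa_a}(U)}x).
\]
For $\theta\in\Omega$, the analytic function $F(\theta,\cdot)$ is not identically zero. Otherwise, since no Taylor coefficient of $\sigma$ at $0$ vanishes, $\sum_ac_a\delta_{w_{\kappa_a}(U)}$ would annihilate all polynomials, forcing $c=0$.

Consequently, if $F(\theta,x)=0$, there is a multi-index $\alpha$ with $\partial_x^\alpha F(\theta,x)=0$ and $\nabla_x\partial_x^\alpha F(\theta,x)\ne0$. The set of $(\theta,x_1,\dots,x_q)$ with all $F(\theta,x_i)=0$ is therefore covered by the countably many sets
\[
\big\{\partial_x^{\alpha_i}F(\theta,x_i)=0\ \text{ and }\ \nabla_x\partial_x^{\alpha_i}F(\theta,x_i)\ne0\ \text{ for all }i\in[q]\big\}.
\]
Only the $i$-th equation involves $x_i$, so each of these is a submanifold of codimension $q$ in $\Omega\times\R^{nq}$. Its dimension is less than $nq$, and its projection to $\R^{nq}$ has measure zero. \qed

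\textbf{Proof of Theorem~\ref{thm:main}.}
With probability one, $g_1,\dots,g_n$ form a basis, Theorem~\ref{thm:proj} applies with $N=rn+1$, and Lemma~\ref{lem:witness} applies. Let $\mu$ be a teacher with neurons $U=(w_1,\dots,w_r)$, and let $\nu$ be feasible.

Fix $j$, put $u=g_j/\|g_j\|$, and apply Lemma~\ref{lem:ray} with $s_i=\ip u{w_i}$. The integral $\int h(\ip uw)\,d\nu(w)$ is a linear combination of the values $f_\nu(a\tau u)$. So it equals the same integral for $\mu$, which is zero. As $h\ge0$, and this holds for every $j$, both measures are concentrated on
\[
T=\big\{w\in\R^n:\ \ip{g_j}w\in\{\ip{g_j}{w_1},\dots,\ip{g_j}{w_r}\}\ \text{ for all }j\in[t]\big\}.
\]
Let $s=\lfloor\log_nr\rfloor+1$, so that $r<n^s$ and $t=(s+1)\beta$. If $T$ contained $N$ points, Theorem~\ref{thm:proj} applied to them would give $N^{s\beta}\le r^{(s+1)\beta}$. Then $N\le r^{1+1/s}<rn$, which is false. Hence $|T|\le rn$.

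Every point of $T$ has the form $w_\kappa(U)$. Since $f_\nu(x_i)=f_\mu(x_i)$ for all $i\in[q]$, Lemma~\ref{lem:witness} gives $\nu=\mu$.

For the converse, take a teacher with positive weights and distinct neurons in the interior of $B_R$. A small neighborhood of its parameters in $\R^{r(n+1)}$ is mapped continuously and injectively to $\R^{|\mathcal X|}$. By invariance of domain, $|\mathcal X|\ge r(n+1)$. \qed

Thus any training method that keeps the output weights nonnegative, keeps the neurons in $B_R$, and reaches zero loss on \eqref{eq:design} returns the teacher. Nonnegativity cannot be dropped, since any $|\mathcal X|+1$ neurons have a signed combination that vanishes on $\mathcal X$.

\begin{remark}
The exponent in Theorem~\ref{thm:proj} has the right form when $\log N=O(n)$. Split any $t$ directions into $k=\lceil t/(n-1)\rceil$ groups of size at most $n-1$. Choose $v_l\neq 0$ orthogonal to group $l$, with generic lengths. The set $T=\{\sum_la_lv_l:a\in[L]^k\}$ has $L^k$ points, and each of its projections has at most $|T|^{1-1/k}$ values. For $L=2$, splitting $T$ by the parity of $\sum_l a_l$ gives two networks of width $2^{k-1}$ that agree on all $t$ rays \cite{matousek,dym}. So for large $r$, $O(n)$ rays alone do not identify the teacher.
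\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also applies to super-resolution. Taking $\sigma(s)=\cos(s+\pi/4)$ shows that $|\mathcal X|$ Fourier samples determine every $r$ positive point sources among all nonnegative measures on $B_R$. For $\sigma=\exp$, the observation after Lemma~\ref{lem:ray} lets us replace $B_R$ by $\R^n$. Since $e^{-\|x-w\|^2/2}=e^{-\|x\|^2/2}e^{-\|w\|^2/2}e^{\ip wx}$, the same number of samples of a Gaussian blur determines the sources among all finite nonnegative measures on $\R^n$.
\end{remark}

\section{Beyond rays: Gaussian inputs and noise}\label{sec:gauss}

Theorem~\ref{thm:main} uses rescaled inputs and exact labels. For fixed $r$ and a small enough radius, neither is needed.

\begin{theorem}\label{thm:gauss}
Let $\sigma$ be admissible, with $\sigma',\dots,\sigma^{(2r+1)}$ bounded. There are $R,K>0$, depending only on $\sigma$ and $r$, with the following property. Let $x_1,\dots,x_m\in\R^n$ be independent standard Gaussian vectors, with $m\ge Kn$. With probability at least $1-Ke^{-m/K}$, every teacher $\mu$ and every finite nonnegative measure $\nu$ on $B_R$ satisfy
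\begin{equation}\label{eq:robust}
\|f_\nu-f_\mu\|_{L^2}\le K\Big(|f_\nu(0)-f_\mu(0)|+\frac1m\sum_{i=1}^m|f_\nu(x_i)-f_\mu(x_i)|\Big),
\end{equation}
where $L^2$ refers to the standard Gaussian measure. If the right side vanishes, then $\nu=\mu$.
\end{theorem}

The term at the origin vanishes when both networks have the same total output weight. With noisy labels, \eqref{eq:robust} bounds the test error by a constant times the training error plus the noise level.

\textit{Proof.}
Put $F=f_\nu-f_\mu$. We shall choose $R\le1$ and an integer $\rho$. The letter $C$ denotes constants that depend only on $\sigma$ and $r$, and not on $R$, $\rho$ or $n$. We handle nearly equal neurons by divided differences, as is done for mixtures in \cite{wu}, and then use a small-ball argument \cite{mendelson}.

\emph{Step 1: a polynomial approximation.} Let $V$ be the span of $w_1,\dots,w_r$. Write $w=v+z$ with $v\in V$ and $z\perp V$; on the support of $\mu$ we have $z=0$. Let $y$ be the coordinate vector of the projection of $x$ to $V$, in an orthonormal basis. Put $w_{r+i}=w_i$ and $\omega_a=\prod_{l\le a}\ip{v-w_l}x$, so that $\omega_{2r}=\omega_r^2$. Define
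\[
Q_a(x)=\int\omega_a\,d(\nu-\mu)\quad(0\le a\le2r),\qquad Z=\int zz^\top d\nu\succeq0,
\]
\[
S_a(x)=\int\ip zx\,\omega_a\,d\nu=\sum_{|\alpha|=a}y^\alpha\ip{z_\alpha}x\quad(0\le a\le r).
\]
Here $Q_a$ is homogeneous of degree $a$ in $y$, and $z_\alpha\perp V$. Let $\Gamma$ be the sum of $\Tr Z$, all the norms $\|z_\alpha\|$, and the absolute values of all coefficients of the $Q_a$. With $\sigma_a=\sigma^{(a)}(0)/a!$, put
\[
G=\sum_{a=0}^{2r}\sigma_aQ_a+\sum_{a=0}^r(a+1)\sigma_{a+1}S_a+\sigma_2\,x^\top Zx .
\]
We claim that
\begin{equation}\label{eq:approx}
|F(x)-G(x)|\le CR\,(1+\|y\|)^{2r+1}\Lambda(x)+C\,e(x),
\end{equation}
where
\[
\Lambda(x)=\Gamma+\sum_\alpha|\ip{z_\alpha}x|+x^\top Zx,\qquad e(x)=\int\ip zx^2\min\{1,|\ip zx|\}\,d\nu .
\]
Indeed, Taylor's formula gives
\[
\sigma(\ip wx)=\sigma(\ip vx)+\sigma'(\ip vx)\ip zx+(\sigma_2+\epsilon)\ip zx^2,\qquad|\epsilon|\le CR\|y\|+C\min\{1,|\ip zx|\}.
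\]
Expand $\sigma(\ip vx)$ by \eqref{eq:newton} at the nodes $\ip{w_l}x$, $l\le2r$, and expand $\sigma'(\ip vx)$ at the first $r$ of them. All arguments have modulus at most $R\|y\|$. So the divided differences of order $a$ are within $CR\|y\|$ of $\sigma_a$ and of $(a+1)\sigma_{a+1}$, respectively.

In each expansion, only the last divided difference depends on $w$. After integration, the others contribute errors of at most $CR\|y\||Q_a|$ and $CR\|y\||S_a|$. Since $\omega_r$ vanishes on the support of $\mu$, the last two contribute at most
\[
CR\|y\|\int\big(\omega_r^2+|\ip zx\,\omega_r|\big)\,d\nu\le CR\|y\|\big(Q_{2r}(x)+x^\top Zx\big).
\]
This proves \eqref{eq:approx}.

If $\Gamma=0$, then $F=0$. Otherwise we scale both measures so that $\Gamma=1$. Then $\E\Lambda^4\le C$ and $|F|\le C(1+\|y\|)^{2r+1}\Lambda$, so $\|F\|_{L^2}\le C$. It remains to bound the bracket in \eqref{eq:robust} below by a positive constant.

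\emph{Step 2: the polynomial is often large.} Write $Z=Z_1+Z_2$, where $Z_1$ keeps the $\rho$ largest eigenvalues, and put
\[
\widetilde G=G-\sigma_2\big(x^\top Z_2x-\Tr Z_2\big).
\]
The conditional expectation of $\widetilde G$ given $y$ is $\sum_a\sigma_aQ_a+\sigma_2\Tr Z$. Its odd part in the component of $x$ orthogonal to $V$ is $\sum_a(a+1)\sigma_{a+1}S_a$. Both have $L^2$ norm at most $\|\widetilde G\|_{L^2}$.

All norms on polynomials of degree at most $2r$ in at most $r$ variables are equivalent. We apply this to the first function, and coordinatewise to $\sum_\alpha(|\alpha|+1)\sigma_{|\alpha|+1}y^\alpha z_\alpha$. It follows that the coefficients of $Q_1,\dots,Q_{2r}$, the norms $\|z_\alpha\|$, and $|\sigma_0Q_0+\sigma_2\Tr Z|$ are at most $C\|\widetilde G\|_{L^2}$. Since $\sigma_0Q_0=F(0)$, there is $\eta=\eta(\sigma,r)>0$ with
\[
\|\widetilde G\|_{L^2}+|F(0)|\ge4\eta .
\]
If $|F(0)|\ge2\eta$, we are done. Otherwise $\|\widetilde G\|_{L^2}\ge2\eta$. Gaussian hypercontractivity gives $\E\widetilde G^4\le9^{2r}(\E\widetilde G^2)^2$, so the Paley--Zygmund inequality yields
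\begin{equation}\label{eq:smallball}
\mathbb P\big(|\widetilde G(x)|\ge\eta\big)\ge\tfrac9{16}\,9^{-2r}=:4\theta .
\end{equation}

\emph{Step 3: three uniform events.} If $K$ is large in terms of $\sigma,r,R,\rho$, the following hold with probability at least $1-Ke^{-m/K}$.

$(i)$ \emph{Every $\widetilde G$ satisfying \eqref{eq:smallball} has $|\widetilde G(x_i)|\ge\eta$ for at least $3\theta m$ indices $i$.} The function $\widetilde G$ is a polynomial of bounded degree in $x$ and in at most $C\rho n$ real parameters. These are a basis of $V$, the coefficients of the $Q_a$, the $z_\alpha$, an $n\times\rho$ factor of $Z_1$, and $\Tr Z_2$. Sets defined by a bounded number of polynomial inequalities of bounded degree have VC dimension at most a constant times the number of parameters \cite{goldberg}. The Vapnik--Chervonenkis inequality, with accuracy $\theta$, gives $(i)$.

$(ii)$ \emph{Every symmetric $Y$ of rank at most $\rho$ has $\frac1m\sum_i|x_i^\top Yx_i-\Tr Y|\le5\|Y\|_F$.} For fixed $Y$ with $\|Y\|_F=1$, the summands have mean at most $\sqrt2$ and bounded sub-exponential norm. By Bernstein's inequality, their average is at most $3$, except with probability exponentially small in $m$. Take a union bound over a $\frac14$-net of size $e^{O(\rho n)}$ \cite{candes}. A difference of two such matrices splits into two orthogonal parts of rank at most $\rho$. So the supremum $A$ satisfies $A\le3+\sqrt2A/4$, and $A\le5$. In particular, $\frac1m\sum_i\ip u{x_i}^2\le6\|u\|^2$ for all $u$.

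$(iii)$ \emph{With $\varphi(s)=s^2\min\{1,R|s|\}$, every unit vector $u$ has $\frac1m\sum_i\varphi(\ip u{x_i})\le30R$.} The expectation is at most $2R$, and Bernstein's inequality bounds the average by $3R$ on a $\sqrt R$-net of the sphere. The function $\sqrt\varphi$ is $\frac32$-Lipschitz. By $(ii)$, the square root of the average is then at most $(\sqrt3+\frac32\sqrt6)\sqrt R$ for every unit $u$.

\emph{Step 4: conclusion.} By $(ii)$, the sample averages of $\|y\|^2$ and $\Lambda$ are at most $C$. By $(iii)$ and $\|z\|\le R$, the sample average of $e$ is at most $30R\,\Tr Z\le30R$.

Split the decreasing eigenvalues of $Z$ into consecutive blocks of size $\rho$. The Frobenius norm of each block after the first is at most $\rho^{-1/2}$ times the trace of the preceding one. So, by $(ii)$, the sample average of $|x^\top Z_2x-\Tr Z_2|$ is at most $5\rho^{-1/2}$.

Apply Markov's inequality to these four averages. By \eqref{eq:approx}, all but $2\theta m$ indices satisfy
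\[
|F(x_i)-\widetilde G(x_i)|\le C\big(R+\rho^{-1/2}\big).
\]
Choose $R$ and $\rho$ so that this is at most $\eta/2$. By $(i)$, at least $\theta m$ indices have $|F(x_i)|\ge\eta/2$. This proves \eqref{eq:robust}.

Finally, if the right side of \eqref{eq:robust} vanishes, then $F\equiv0$. Differentiating at the origin shows that $\nu$ and $\mu$ have the same moments. Both are supported on $B_R$, so $\nu=\mu$. \qed

\section{Conclusion}

The singleton property of PSD matrix sensing does not depend on the quadratic activation. For every admissible activation, nonnegative output weights are enough to identify all teachers of polynomial width among students of any width. The number of inputs is within a constant factor of what is needed when the width is known.

Our results have three limits. Theorem~\ref{thm:main} loses logarithmic factors when $r$ is superpolynomial in $n$, and it gives no bound on the effect of noise. Theorem~\ref{thm:gauss} needs a small radius, and our proof gives constants at least exponential in $r$. Both theorems keep the bias fixed. We do not know whether a single training set can give the sample size of the first theorem together with the stability of the second.

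\end{document}
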